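\documentclass[envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\R{{\mathbb R}}
\def\Ng{N_{\rm gen}}
\def\Nf{N_{\rm fac}}
\def\Nr{N_{\rm reg}}

\begin{document}

\title{On the maximal number of cone eigenvalues of higher-order tensors over polyhedral cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we count the eigenvalues of the {\it tensor generalized eigenvalue complementarity problem} (TGEiCP) over a pointed, solid polyhedral cone. The tensors $\A$ and $\B$ have order $m\geq2$ and dimension $n\geq3$, and $\B$ is strictly positive on the cone. Let $k=\lfloor (n-1)/2\rfloor$. First, we show that the largest finite spectrum over cones with $p$ generators has $m^{n-2}(m+(p/n)^k)$ elements, up to a factor between $6^{-n}$ and $44^n$. For cones with $p$ facets, the answer in the same sense is $m^{n-1-k}(m+p/n)^k$. Both lower bounds hold with $\A$ symmetric and $\B$ the unit tensor. Then, for pairs satisfying a generic regularity condition, we find the sharp constants in dimensions three, four and five. With $p$ generators, the maxima are $3m^2+2mp$, $4m^3+6m^2p$ and $5m^4+2m^3p(p-3)$, up to a factor $1+O(1/m)$ that is uniform in $p$. The last case rests on a quartic curve that touches every facet of a cyclic $4$-polytope twice.
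\keywords{Higher-order tensor \and Eigenvalue complementarity problem \and Polyhedral cone \and Upper bound theorem \and Cyclic polytope}
\end{abstract}

\section{Introduction}\label{Intro}

Eigenvalue problems with a cone constraint arise in the stability analysis of systems with unilateral conditions. Their spectra can be much larger than ordinary ones, since each face of the cone may contribute eigenvalues of its own. For an $n\times n$ matrix and the nonnegative orthant, Seeger \cite{See99} showed that the number of eigenvalues is at most $n2^{n-1}$ and can be exponential in $n$. The exact maximum for $n=4$ was found only recently \cite{Adly26}. For matrices over other polyhedral cones, Seeger and Torki \cite{ST03} bounded the spectrum face by face.

Ling, He and Qi \cite{LHQ} extended the problem to tensors. For a real tensor $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, write
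$$
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=\langle x,\A x^{m-1}\rangle .
$$
Given two such tensors and a closed convex cone $K\subset\R^n$ with dual cone $K^*$, the {\it tensor generalized eigenvalue complementarity problem} (TGEiCP) asks for $\lambda\in\R$ and $x\neq0$ with
\begin{equation}\label{TGEiCP}
x\in K,\qquad w:=\lambda\B x^{m-1}-\A x^{m-1}\in K^*,\qquad \langle x,w\rangle=0 .
\end{equation}
These numbers $\lambda$ are the $K$-eigenvalues of $(\A,\B)$, and they form the $K$-spectrum $\sigma_K(\A,\B)$. We always assume that $\B$ is {\it strictly $K$-positive}, i.e., $\B x^m>0$ on $K\backslash\{0\}$. Up to sign, this is the standing assumption of \cite{LHQ}. The eigenvalue in \eqref{TGEiCP} is then the Rayleigh quotient $\lambda(x):=\A x^m/\B x^m$.

Theorems 4.1 and 4.2 of \cite{LHQ} give the bound $nm^{n-1}$ for the orthant, and $pm^{p-1}$ for a cone with $p$ linearly independent generators. Fan, Nie and Zhou \cite{FNZ} proved the first bound under a condition on resultants, and some condition of this kind is needed (see Example \ref{ExInf}). A polyhedral cone usually has more generators than its dimension, which these bounds do not cover. It is therefore natural to ask how large the spectrum can be as a function of all three parameters $m$, $n$ and $p$. We are not aware of any earlier answer. The difficulty is in the lower bound: in fixed dimension the tensors have only $O(m^{n-1})$ essential coefficients, and these must serve arbitrarily many faces at once.

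Let $m\geq2$, $n\geq3$ and $p\geq n$, and put $k:=\lfloor (n-1)/2\rfloor$. We call a polyhedral cone {\it proper} if it is pointed and has interior points. Denote by $\Ng(m,n,p)$ the largest finite cardinality of $\sigma_K(\A,\B)$, over all proper cones $K\subset\R^n$ with at most $p$ generators and all pairs of order $m$ with $\B$ strictly $K$-positive. Define $\Nf(m,n,p)$ in the same way for cones with at most $p$ facets.

This paper makes two contributions. The first determines both quantities up to a factor that depends on the dimension alone:
\begin{equation}\label{Main1}
6^{-n}\leq\frac{\Ng(m,n,p)}{m^{n-2}\left(m+(p/n)^k\right)}\leq44^n,\qquad
6^{-n}\leq\frac{\Nf(m,n,p)}{m^{n-1-k}\left(m+p/n\right)^k}\leq44^n .
\end{equation}
The upper bounds need no genericity. The lower bounds hold for symmetric $\A$ and the unit tensor $\B=\mathcal I$, even if only local maximal values of the Rayleigh quotient are counted. In particular, for $n\geq5$ and $p$ much larger than $m$, generators allow about $m^{k-1}$ times as many eigenvalues as facets do.

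The second contribution concerns the constants. For {\it regular} pairs, a generic class defined in Section \ref{SecUpper}, the resultant count of \cite{LHQ} and the upper bound theorem for polytopes give at most
\begin{equation}\label{Udef}
U(m,n,p):=\sum_{j=1}^n j(m-1)^{j-1}\varphi_j
\end{equation}
eigenvalues over a proper cone with $p$ generators. Here $\varphi_j$ is the number of $j$-dimensional faces of the cone over a cyclic $(n-1)$-polytope with $p$ vertices, so that $U(m,n,n)=nm^{n-1}$. We prove that for $n=3,4,5$ this bound is attained up to a factor $1-O(1/m)$, uniformly in $p$. For $n\geq6$, $p\geq 3k+2$ and $m\to\infty$ we attain the fraction $k!/k^k-o(1)$ of it, and we do not know the exact constant there.

The paper is organized in the following way. Section \ref{SecUpper} contains the upper bounds. In Section \ref{SecPoly}, we build a polytope with many facets tangent to one parabola, and in Section \ref{SecSym} we use it to complete the proof of \eqref{Main1}. Section \ref{SecSharp} treats the sharp constants, and Section \ref{SecCon} lists what remains open.

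\medskip
\noindent{\bf Notation.} Throughout, $d:=n-1$ and $k:=\lfloor d/2\rfloor$. We write ${\rm ri}\,F$ for the relative interior of a convex set $F$. The faces of a cone $K$ include $\{0\}$ and $K$. Two facets are adjacent if they share a face of codimension two. We use freely that every $n$-tuple of forms of degree $m-1$ equals $\A x^{m-1}$ for some $\A$, and that every form of degree $m$ equals $\A x^m$ for some symmetric $\A$. A subscript $n$ in $O_n(\cdot)$ means that the constant depends only on $n$.

\section{Upper bounds for the number of cone eigenvalues}\label{SecUpper}

We begin with the combinatorial facts. The cyclic polytope is simplicial, and its number of facets is
\begin{equation}\label{Facets}
\varphi_{n-1}=\frac{p}{p-k}\binom{p-k}{k}\ \ \hbox{if $n$ is odd},\qquad
\varphi_{n-1}=2\binom{p-k-1}{k}\ \ \hbox{if $n$ is even}.
\end{equation}
The upper bound theorem \cite{McM70,Sta75} states that a simplicial $(n-2)$-sphere with at most $p$ vertices has at most $\varphi_j$ simplices with $j$ vertices.

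\begin{lemma}\label{LemFaces}
Let $K\subset\R^n$ be a proper cone with at most $p$ generators, and let $0\leq j<n$. Then $K$ has at most $\varphi_j$ faces of dimension $j$, and at most $2^j\varphi_j$ pairs of faces $F\subseteq F'$ with $\dim F'=j$. Moreover,
$\varphi_j\leq(2e)^n(p/n)^{\min\{j,k\}}$.
\end{lemma}

\begin{proof}
Triangulate the boundary complex of a base of $K$ without new vertices. Given $F\subseteq F'$, choose a simplex in $F$ with $\dim F$ vertices, and extend it to a simplex in $F'$ with $j$ vertices. These simplices determine $F$ and $F'$, so the first two claims follow from the upper bound theorem.

Next, $\varphi_j\leq\binom pj\leq (p/n)^jn^j/j!\leq e^n(p/n)^j$. Since the cyclic polytope is simplicial, \eqref{Facets} also gives $\varphi_j\leq2^{n-1}\varphi_{n-1}\leq2^n\binom pk\leq(2e)^n(p/n)^k$.
\qed\end{proof}

Let $F$ be a face of $K$ of dimension $j\geq1$, and let the columns of $C$ be a basis of ${\rm span}\,F$. Define the restriction $\A_F$ by $\A_F\alpha^{m-1}=C^\top\A(C\alpha)^{m-1}$ for $\alpha\in\R^j$. The resultant ${\rm Res}(\A_F)$ of these $j$ forms is a homogeneous polynomial of degree $j(m-1)^{j-1}$ in their coefficients. It vanishes exactly when they have a common nonzero complex root \cite{CLO05}.

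\begin{definition}
The pair $(\A,\B)$ is {\it regular} on $K$ if, for every nonzero face $F$, the polynomial $\lambda\mapsto{\rm Res}(\lambda\B_F-\A_F)$ is not identically zero. We define $\Nr(m,n,p)$ like $\Ng(m,n,p)$, but using only regular pairs.
\end{definition}

The linear map $\B\mapsto\B_F$ is onto. Hence a generic $\B$ has ${\rm Res}(\B_F)\neq0$ for all $F$, and then $(\A,\B)$ is regular for every $\A$. The following bound is obtained by the method of \cite{LHQ,ST03}.

\begin{proposition}\label{PropU}
It holds that $\Nr(m,n,p)\leq U(m,n,p)$.
\end{proposition}

\begin{proof}
Let $(\lambda,x)$ solve \eqref{TGEiCP} with $x\in{\rm ri}\,F$ and $\dim F=j$. Since $w\in K^*$ is orthogonal to $x$, it is orthogonal to $F$. So $\lambda$ is one of at most $j(m-1)^{j-1}$ roots of ${\rm Res}(\lambda\B_F-\A_F)$. Now apply Lemma \ref{LemFaces}.
\qed\end{proof}

Theorem 4.1 of \cite{LHQ} assumes only that $\A x^{m-1}$ and $\B x^{m-1}$ have no common nonzero complex root. The next example shows that this does not make the spectrum finite.

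\begin{example}\label{ExInf}
Let $K=\R^2_+$, $\A x^2=x_1\,x$ and $\B x^2=(x_1+x_2)\,x$. There is no common nonzero root, and $\B$ is strictly $K$-positive. Every nonzero $x\in K$ solves \eqref{TGEiCP} with $\lambda=x_1/(x_1+x_2)$, so $\sigma_K(\A,\B)=[0,1]$.
\end{example}

For arbitrary pairs we therefore count connected components. We use Milnor's theorem \cite{Mil64}: the common zero set in $\R^j$ of polynomials of degree at most $D$ has at most $D(2D-1)^{j-1}$ components.

\begin{theorem}\label{ThUpper}
Let $K\subset\R^n$ be a proper polyhedral cone and let $\B$ be strictly $K$-positive. For every $\A$, the number of connected components of $\sigma_K(\A,\B)$ is at most
\begin{itemize}
\itemindent 8pt
\item[(1).] $44^n\,m^{n-2}\left(m+(p/n)^k\right)$, if $K$ has at most $p$ generators;
\item[(2).] $44^n\,m^{n-1-k}(m+p/n)^k$, if $K$ has at most $p$ facets.
\end{itemize}
\end{theorem}

\begin{proof}
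Let $H$ be an affine hyperplane such that $K\cap H$ is a compact base of $K$. Put
$$
W(x):=(\A x^m)\,\B x^{m-1}-(\B x^m)\,\A x^{m-1},\qquad S:=\{x\in K\cap H: W(x)\in K^*\}.
$$
Since $\langle x,W(x)\rangle=0$, the spectrum is the continuous image $\lambda(S)$. So it suffices to count the components of the compact set $S$.

Each $x\in S$ determines faces $F$ of $K$ and $G$ of $K^*$ with $x\in{\rm ri}\,F$ and $W(x)\in{\rm ri}\,G$, and these faces are orthogonal. In a component $S_0$ of $S$, choose a point $\bar x$ that minimizes $\dim F+\dim G$, and fix its faces $F$ and $G$. Let $Z_0$ be the component through $\bar x$ of the real algebraic set
$$
Z:=\{x\in H\cap{\rm span}\,F:\ W(x)\in{\rm span}\,G\}.
$$
We claim that $Z_0\subseteq S_0$. The set $Y:=\{x\in Z_0\cap S_0: x\in F,\ W(x)\in G\}$ is nonempty and closed in $Z_0$. If $x\in Y$, then minimality gives $x\in{\rm ri}\,F$ and $W(x)\in{\rm ri}\,G$. Since $Z$ is locally connected, these two conditions hold on a connected neighborhood of $x$ in $Z$. This neighborhood lies in $S$, hence in $S_0$, hence in $Y$. Thus $Y$ is also open in $Z_0$, which proves the claim.

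Consequently, different components of $S$ give different triples $(F,G,Z_0)$. As $W$ has degree at most $2m-1$, Milnor's theorem bounds the number of components of $S$ by
\begin{equation}\label{PairSum}
\sum_{F\neq\{0\},\ G\perp F}(4m)^{\dim F-1}.
\end{equation}

In case (1), the pair $(F,G)$ is determined by the faces $F\subseteq F':=K\cap G^\perp$ of $K$. Only one pair has $F=K$. By Lemma \ref{LemFaces}, the number of other pairs, including those with $F'=K$, is at most $\sum_{j<n}(2^j+1)\varphi_j\leq2^{n+1}(2e)^n(p/n)^k$. So \eqref{PairSum} is at most $(16e)^nm^{n-2}(m+(p/n)^k)$, and $16e<44$.

In case (2), the cone $K^*$ has at most $p$ generators. If $\dim F=n-j$, then $G$ is contained in the $j$-dimensional face $K^*\cap F^\perp$. By Lemma \ref{LemFaces} applied to $K^*$, the sum \eqref{PairSum} is at most
$$
\sum_{j<n}2^j(2e)^n(p/n)^{\min\{j,k\}}(4m)^{n-1-j}\leq(8e)^n\,m^{n-1-k}(m+p/n)^k .
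$$
This completes the proof.
\qed\end{proof}

\section{A polytope with many facets tangent to a parabola}\label{SecPoly}

To reach the order $m^{n-2}p^k$, we need about $p^k$ facets with about $m^{n-2}$ eigenvectors each. Our plan is to find one curve of bounded degree that visits all these facets. The degree of the tensors can then be spent on copies of the curve, and each copy serves every facet.

Plane sections that meet this many facets go back to Amenta and Ziegler \cite{AZ99}; see also \cite{She04}. We also need tangency to a conic. The next lemma is a polar form of the idea of Bach, Disser, Huiberts and Mosis \cite{BDHM}, who constructed deformed products whose vertices project onto a parabola. We give a direct proof, based on the sawtooth description of the square function that is familiar from \cite{Yar17}. Points of $\R^d$ are written as $(u,y,z)$, with $u,z\in\R$ and $y\in\R^{d-2}$.

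\begin{lemma}\label{LemPoly}
Let $d\geq2$ and $s\geq2$ be integers. There are a $d$-polytope $P$ with at most $k(s+1)+2$ vertices, a set $T$ of $(n-2k)s^k$ real numbers, and vectors $b_t\in\R^{d-2}$, such that for each $t\in T$ the inequality
\begin{equation}\label{FacetIneq}
u^2-z\leq(u-t)^2+\langle b_t,y\rangle
\end{equation}
holds on $P$ and defines a facet $F_t$ with $(t,0,t^2)\in{\rm ri}\,F_t$. Two of these facets are adjacent.
\end{lemma}

\begin{proof}
Note that \eqref{FacetIneq} is affine, since $u^2$ cancels. We work in the $n$-dimensional space of affine functions of $d$ variables. The variables are $\xi_1,\eta_1,\ldots,\xi_k,\eta_k$, together with one more variable $\zeta$ if $d$ is odd. If $d$ is even, put $\zeta:=\xi_k$. Let $\xi_0:=1/2$, $\eta_0:=1/4$ and $\Lambda(a):={\rm dist}(a,2\mathbb Z)$. Let $K$ be the cone generated by
$$
L_{i,j}:=\left(s^2\eta_i-2sj\,\xi_i+j^2\right)-\left(\eta_{i-1}-2\Lambda(j)\,\xi_{i-1}+\Lambda(j)^2\right),\quad 1\leq i\leq k,\ \ 0\leq j\leq s,
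$$
and, if $d$ is odd, by $\xi_k+\zeta$ and $\xi_k-\zeta$.

There are $s^k$ sequences $t_0=1/2,t_1,\ldots,t_k$ in $(0,1)$ with $\Lambda(st_i)=t_{i-1}$. Each is determined by $t_k$, and no $st_i$ with $i\geq1$ is an integer. Let $T$ consist of the numbers $t_k$ if $d$ is even, and of the numbers $\pm t_k$ if $d$ is odd. For $t\in T$, let $v_t$ be the point with $\xi_i=t_i$, $\eta_i=t_i^2$ and $\zeta=t$. Then
$$
L_{i,j}(v_t)=(st_i-j)^2-\left(\Lambda(st_i)-\Lambda(j)\right)^2 .
$$
This is zero for the two integers $j$ next to $st_i$, and positive for all other $j$. If $d$ is odd, one of $\xi_k\pm\zeta$ is zero at $v_t$ and the other is positive.

So exactly $d$ generators vanish at $v_t$. They are linearly independent, because their linear parts form a block triangular matrix with invertible diagonal blocks. At least one generator is positive at $v_t$. Hence $K$ has interior points, and these $d$ generators span a facet $F_t$. Two positive elements of $T$ with the same $t_{k-1}$, and with $st_k$ in $(0,1)$ and $(1,2)$ respectively, give facets that share $d-1$ generators. These facets are adjacent.

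We claim that $\eta_k-2t\zeta+t^2\in{\rm ri}\,F_t$. Put $D_i:=\eta_i-2t_i\xi_i+t_i^2$, so that $D_0=0$. Write $st_i=j+\theta$ with $j\in\mathbb Z$ and $0<\theta<1$. Since $\Lambda$ is affine with slope $\pm1$ on $[j,j+1]$,
$$
(1-\theta)L_{i,j}+\theta L_{i,j+1}=\left(s^2D_i+\theta(1-\theta)\right)-\left(D_{i-1}+\theta(1-\theta)\right)=s^2D_i-D_{i-1}.
$$
Multiplying by $s^{2i-2}$ and summing over $i$ expresses $s^{2k}D_k$ as a combination, with positive coefficients, of all the $L_{i,j}$ that vanish at $v_t$. This proves the claim for even $d$. For odd $d$, use in addition $\eta_k-2t\zeta+t^2=D_k+2t_k(\xi_k-{\rm sign}(t)\,\zeta)$.

It remains to choose a base. Let $x_0(L)$ be the sum of the coefficients of $\eta_1,\ldots,\eta_k$ in $L$. If $d$ is odd, add $1/(2s^2)$ times the coefficient of $\xi_k$. Then $x_0(L_{i,j})\geq s^2-2>0$, and for odd $d$ also $x_0(\xi_k\pm\zeta)>0$. So $P:=K\cap\{x_0=1\}$ is a $d$-polytope. Since $x_0(\eta_k)=1$ and $x_0(\zeta)=x_0(1)=0$, the functions with $x_0(L)=1$ can be written uniquely as
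$$
L=\eta_k-2u\,\zeta+\textstyle\sum_{i=1}^{d-2}y_iM_i+z,
$$
where $M_1,\ldots,M_{d-2}$ complete $\{\zeta,1\}$ to a basis of $\ker x_0$. In these coordinates, $L(v_t)\geq0$ is \eqref{FacetIneq} with $b_t=(M_i(v_t))_i$, and $\eta_k-2t\zeta+t^2$ is the point $(t,0,t^2)$.
\qed\end{proof}

\section{Lower bounds for symmetric tensors}\label{SecSym}

In this section $\A$ and $\B$ are symmetric. As in \cite{LHQ}, the Rayleigh quotient then satisfies
\begin{equation}\label{Grad}
\nabla\lambda(x)=-\frac{m}{\B x^m}\left(\lambda(x)\B x^{m-1}-\A x^{m-1}\right).
\end{equation}
Hence every local maximal value of $\lambda$ on $K\backslash\{0\}$ is a $K$-eigenvalue. Conversely, every $K$-eigenvalue is a critical value of $\lambda$ on the relative interior of some face. A smooth semialgebraic function has finitely many critical values \cite{BCR}, so the spectrum is finite.

Let $\psi$ be continuous on a polytope $P$. We call a nonempty relatively open set $O\subseteq P$ a {\it peak} of $\psi$ if all maximizers of $\psi$ on the closure $\overline O$ lie in $O$. The maximum is the {\it height} of the peak. A peak remains a peak under uniformly small perturbations of $\psi$. Also, if $O_i$ is a peak of $\psi_i$ on $P_i$, then $O_1\times O_2$ is a peak of $\psi_1+\psi_2$ on $P_1\times P_2$.

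\begin{lemma}\label{LemTransfer}
Suppose that a polynomial $\psi$ of degree at most $m$ has $N$ disjoint peaks on a $d$-polytope $P\subset\R^d$. Let $\B$ be symmetric, with $\B\bar x^m>0$ for some $\bar x$. Then there are a symmetric $\A$ and a cone $K$ with a base affinely isomorphic to $P$, such that $\B$ is strictly $K$-positive and $\lambda$ has at least $N$ distinct local maximal values on $K\backslash\{0\}$.
\end{lemma}

\begin{proof}
We first make the heights distinct. For small $a\in\R^d$, the peaks $O_i$ are also peaks of $\psi+\langle a,\cdot\rangle$. Their heights $\mu_i(a)$ are convex in $a$, and each maximizer is a subgradient. Suppose that $\mu_i=\mu_j$ on an open set of small $a$, with $i\neq j$. At a point of differentiability the maximizers in $O_i$ and $O_j$ would coincide, which is impossible. So the closed sets $\{\mu_i=\mu_j\}$ are nowhere dense near $0$, and we may assume that the heights are distinct.

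Normalize $\B\bar x^m=1$, and let $J:\R^d\to\bar x^\perp$ be a linear isomorphism. For $\theta>0$, let $K$ be the cone over $\bar x+\theta JP$. Let $\A$ be the symmetric tensor with $\A(\bar x+\theta J\xi)^m=\psi(\xi)$ for all $\xi$. As $\theta\to0$, we have $\B(\bar x+\theta J\xi)^m\to1$ and $\lambda(\bar x+\theta J\xi)\to\psi(\xi)$, uniformly on $P$. Every small $\theta$ therefore has the required properties.
\qed\end{proof}

\begin{proposition}\label{PropPeaks}
Let $P$ and $T$ be as in Lemma \ref{LemPoly}, and let $r\geq1$. Some polynomial of degree at most $2r$ has at least $|T|\lceil r/2\rceil r^{d-2}$ disjoint peaks on $P$.
\end{proposition}

\begin{proof}
Put $\omega:=u^2-z$. Choose $\delta>0$ smaller than the gaps of $T$, and so small that $(u,0,2tu-t^2)\in{\rm ri}\,F_t$ whenever $t\in T$ and $|u-t|\leq\delta$. At such a point, $\omega=(u-t)^2$.

Let $f$ be a polynomial of degree $r$ with roots $0<a_1<\cdots<a_r<\delta^2$, negative on $(-\infty,a_1)$. It is positive on $\lceil r/2\rceil$ intervals. Pick a number $\omega_j<\delta^2$ in each of them. Choose $\rho>0$ so that for $\|y\|_\infty\leq\rho$ and all $t,j$, we have $|\langle b_t,y\rangle|<a_1$, and $F_t$ contains a point with this $y$, with $\omega=\omega_j$ and with $t<u<t+\delta$. Let $g$ be a polynomial of degree $r$ with $r$ distinct roots in $(-\rho,\rho)$. Mark the points just described whose coordinates $y_i$ are all roots of $g$. There are $|T|\lceil r/2\rceil r^{d-2}$ marked points, and for any $M>0$ the polynomial
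$$
\psi:=f(\omega)-M\textstyle\sum_{i=1}^{d-2}g(y_i)^2
$$
is positive at each of them.

For large $M$, we have $\psi\leq0$ at every point of $P$ of one of the following kinds:
\begin{itemize}
\itemindent 8pt
\item[(a)] $\omega$ is a root of $f$;
\item[(b)] some $y_i$ is the midpoint of two consecutive roots of $g$, or $\|y\|_\infty\geq\rho$;
\item[(c)] $u\in T$.
\end{itemize}
Case (a) is clear, and (b) follows from the compactness of $P$. In case (c) we may assume $\|y\|_\infty\leq\rho$. Then \eqref{FacetIneq} gives $\omega<a_1$, so $f(\omega)<0$.

Every path in $P$ between two marked points meets a point of kind (a), (b) or (c). So the marked points lie in different components of $P\cap\{\psi>0\}$. Each such component is a peak.
\qed\end{proof}

We can now prove the lower bounds in \eqref{Main1}.

\begin{theorem}\label{ThLower}
Let $m\geq2$, $n\geq3$ and $p\geq n$. Let $\B$ be a symmetric tensor with $\B\bar x^m>0$ for some $\bar x$, for instance $\B=\mathcal I$. In each of the following cases there are a symmetric $\A$ and a proper cone $K$ such that $\B$ is strictly $K$-positive, $\sigma_K(\A,\B)$ is finite, and the number of local maximal values of $\lambda$ on $K\backslash\{0\}$ is at least
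\begin{itemize}
\itemindent 8pt
\item[(1).] $6^{-n}\,m^{n-2}\left(m+(p/n)^k\right)$, where $K$ has at most $p$ generators;
\item[(2).] $6^{-n}\,m^{n-1-k}(m+p/n)^k$, where $K$ has at most $p$ facets.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{LemTransfer}, it suffices to count peaks. Let $r:=\lfloor m/2\rfloor\geq m/3$, and let $g$ be a polynomial of degree $r$ with $r$ distinct real roots. On a large simplex, $-\sum_{i=1}^d g(\xi_i)^2$ has
\begin{equation}\label{Simplex}
r^d\geq3^{1-n}m^{n-1}
\end{equation}
disjoint peaks. If $p<4n$, this proves both claims, since then $m+(p/n)^k\leq2^{n}m$ and $(m+p/n)^k\leq(3m)^k\leq2^nm^k$.

Let $p\geq4n$ and $s:=\lfloor(p-2)/k\rfloor-1$. Then $k(s+1)+2\leq p$ and $s\geq2(p-2)/n-2\geq p/n$. Proposition \ref{PropPeaks} gives a polytope with at most $p$ vertices and at least
$$
s^k\lceil r/2\rceil r^{n-3}\geq3^{1-n}m^{n-2}(p/n)^k
$$
peaks. Taking the larger of this number and \eqref{Simplex} proves (1).

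For (2), apply Proposition \ref{PropPeaks} in the plane. The polygon constructed in Lemma \ref{LemPoly} then comes from $s+1$ generators, so it has at most $s+1$ edges, and it carries $s\lceil r/2\rceil$ peaks. Take the product of $k$ copies. If $d$ is odd, multiply also by an interval on which $-g^2$ has $r$ peaks. The product has at most $p$ facets and at least
$$
\left(s\lceil r/2\rceil\right)^kr^{d-2k}\geq3^{1-n}m^{n-1-k}(p/n)^k
$$
peaks. Since $(m+p/n)^k\leq2^k\max\{m,p/n\}^k$, this and \eqref{Simplex} prove (2).
\qed\end{proof}

\begin{remark}
The peaks and their distinct heights survive all small symmetric perturbations of $\A$ and $\B$. So the bounds of Theorem \ref{ThLower} hold on open sets of symmetric pairs.
\end{remark}

\section{Sharp constants for regular pairs}\label{SecSharp}

In this section we compare $\Nr$ with the bound $U$ of Proposition \ref{PropU}. Since $\varphi_j\leq2^{n-1}\varphi_{n-1}$ for $j<n$, we have, uniformly in $p$,
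\begin{equation}\label{Utop}
U(m,n,p)=n(m-1)^{n-1}+\left(1+O_n(1/m)\right)(n-1)(m-1)^{n-2}\varphi_{n-1}.
\end{equation}
So the task is to make the interior and the facets carry their full numbers of eigenvalues at the same time. We first reduce this to finding a suitable curve, and then construct the curves.

\subsection{From curves to tensors}

\begin{definition}
Let $c=(c_1,\ldots,c_{n-2})$ be real forms on $\R^n$, each of degree one or two, and let $\Delta$ be the product of their degrees. We say that $c$ {\it saturates} a facet $F$ of $K$ if ${\rm ri}\,F$ contains $\Delta$ distinct rays on which $c$ vanishes and on which the differentials of the $c_i$, restricted to ${\rm span}\,F$, are linearly independent.
\end{definition}

In other words, the projective curve $c=0$ crosses the facet transversally as many times as its degree allows.

\begin{proposition}\label{PropCurve}
Let $m\geq3$ and $q:=2\lfloor(m-1)/2\rfloor$. Suppose that $c$ saturates $E$ facets of a proper polyhedral cone $K\subset\R^n$, two of which are adjacent. Then there is a regular pair $(\A,\B)$, with $\B$ strictly $K$-positive, that has at least
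$$
nq^{n-1}+E(n-1)q^{n-2}
$$
distinct $K$-eigenvalues.
\end{proposition}

\begin{proof}
We call a solution of a square system {\it simple} if the Jacobian is invertible there. Simple solutions persist under small perturbations of the system.

\smallskip\noindent{\it Step 1: coordinates.}
For invertible $L$, replacing $K$ by $L^{-1}K$ and $\A x^{m-1}$ by $L^\top\A(Lx)^{m-1}$, and likewise for $\B$, preserves the spectrum, positivity and regularity. So we may choose linear coordinates freely.

Let $\nu_F$ be the inward normal of a facet $F$, and let $F_1,F_2$ be adjacent saturated facets. Subtract a small interior vector of $K$ from a point of ${\rm ri}(F_1\cap F_2)$. The resulting vector $v$ has $\langle\nu_F,v\rangle<0$ for $F=F_1,F_2$, and $\langle\nu_F,v\rangle>0$ for every other facet. The line $\R v$ meets $K$ only at $0$. Hence there are coordinates $(x_0,\ldots,x_d)$ in which $v$ is the last unit vector and $x_0>0$ on $K\backslash\{0\}$. From now on we work in the hyperplane $x_0=1$, with the polytope $P:=K\cap\{x_0=1\}$. The last coordinate $\nu_{F,d}$ of $\nu_F$ is negative for $F_1,F_2$ and positive for the other facets.

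\smallskip\noindent{\it Step 2: auxiliary polynomials.}
Put $\ell_i:=\langle\nu_{F_i},\cdot\rangle$. At each of the $\Delta$ crossing points on $F_i$, the functions $(c,\ell_i)$ are local coordinates. So for small $\delta>0$, the hyperplane $\ell_i=\delta$ crosses the curve $c=0$ transversally at $\Delta$ nearby points of ${\rm int}\,P$. Take distinct small $\delta_1,\ldots,\delta_{2q}>0$ and set
$$
h_1:=\prod_{j=1}^{q}(\ell_1-\delta_j),\qquad h_2:=(\ell_2-\delta_{2q})\prod_{j=q+1}^{2q-1}(\ell_1-\delta_j).
$$
Since $q$ is even, the curve $c=0$ has the following two properties.
\begin{itemize}
\itemindent 8pt
\item[(a)] It crosses each saturated facet $F$ transversally at $\Delta$ points of ${\rm ri}\,F$, and at these points $h_1>0$ and $h_2/\nu_{F,d}>0$.
\item[(b)] For $i=1,2$, it contains $q\Delta$ zeros of $h_i$ in ${\rm int}\,P$ at which $(c,h_i)$ are local coordinates and $h_{3-i}\neq0$.
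\end{itemize}
For some $\rho>0$, the same properties hold for every level curve $c=a$ with $\|a\|_\infty<\rho$.

For $1\leq i\leq d-1$, let $G_i$ be a univariate polynomial of degree $q/\deg c_i$ whose roots are simple and lie in $(-\rho,\rho)$. Choose distinct $\lambda_1,\ldots,\lambda_{d-1}>0$ so small that the roots of $G_i-\lambda_i$ are also simple and lie in $(-\rho,\rho)$. Put $g_i:=G_i(c_i)$. All of $g_i$, $h_1$, $h_2$ have degree at most $q\leq m-1$.

\smallskip\noindent{\it Step 3: the tensors.}
For parameters $\beta,\tau,\varepsilon$, define $(\A,\B)$ by prescribing $w=\lambda\B x^{m-1}-\A x^{m-1}$ on $x_0=1$:
\begin{equation}\label{System}
\left\{
\begin{array}{l}
w_0=\lambda-\sum_{i=1}^{d-1}g_i-\tau h_1,\\[2pt]
w_i=\beta(\lambda-\lambda_i)\,g_i,\qquad 1\leq i\leq d-1,\\[2pt]
w_d=\varepsilon\lambda h_2 .
\end{array}\right.
\end{equation}
Then $\B x^m=1+\beta\sum_i x_ig_i+\varepsilon x_dh_2$. Fix $\beta>0$ so small that this is positive on $P$ for all small $\varepsilon$.

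For $\tau=0$, regard $w_0=\cdots=w_{d-1}=0$ as a system in the unknowns $(\lambda,g_1,\ldots,g_{d-1})$. It has the following $d$ solutions:
\begin{itemize}
\itemindent 20pt
\item[type $0$:] $\lambda=0$ and all $g_j=0$;
\item[type $i$:] $\lambda=g_i=\lambda_i$ and $g_j=0$ for $j\neq i$, where $1\leq i\leq d-1$.
\end{itemize}
They are simple, because the $\lambda_i$ are distinct and nonzero. Each type corresponds to $q^{d-1}/\Delta$ values of $c$, and hence to that many level curves with properties (a) and (b).

\smallskip\noindent{\it Step 4: eigenvectors on the facets.}
Let $F$ be saturated. A point $x\in{\rm ri}\,F$ solves \eqref{TGEiCP} if
\begin{equation}\label{FacetSys}
w_j=(w_d/\nu_{F,d})\,\nu_{F,j}\quad(0\leq j<d),\qquad w_d/\nu_{F,d}>0 .
\end{equation}
The $d$ equations form a square system in $\lambda$ and $x\in F\cap P$. For $\tau=\varepsilon=0$, property (a) gives $dq^{d-1}$ simple solutions.

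Now take $\tau>0$ small, keeping $\varepsilon=0$. The solutions of type $i\geq1$ still have $\lambda>0$. Those of type $0$ keep their point $x$ and have $\lambda=\tau h_1>0$. Thus $\lambda h_2/\nu_{F,d}>0$ at all of them. With $\tau$ fixed and $\varepsilon>0$ small enough, we obtain $dq^{d-1}$ simple solutions of \eqref{FacetSys}, including the inequality.

\smallskip\noindent{\it Step 5: eigenvectors in the interior.}
Here we solve $w=0$, whose solutions do not depend on $\varepsilon>0$. For $\tau=0$, property (b) gives $dq^d$ simple solutions of $w_0=\cdots=w_{d-1}=h_2=0$ in ${\rm int}\,P$. They persist for small $\tau>0$. They then have $\lambda\neq0$, since $\lambda=\tau h_1\neq0$ for type $0$. So they are simple solutions of $w=0$.

There are also $q^d$ solutions with $\lambda=g_1=\cdots=g_{d-1}=h_1=0$ and $h_2\neq0$. At these points the differentials of the $w_j$ span the same space as those of $\lambda,g_1,\ldots,g_{d-1},h_1$, so they are simple too. This gives $(d+1)q^d$ interior solutions.

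\smallskip\noindent{\it Step 6: separating the eigenvalues.}
We have found $nq^{n-1}+E(n-1)q^{n-2}$ simple solutions at distinct points $x^{(j)}\in P$. Perturb $\B$ slightly so that ${\rm Res}(\B_F)\neq0$ for all nonzero faces $F$. The solutions persist, and the pair is now regular for every $\A$.

The $j$-th solution satisfies a system $\Theta_jw=0$, where $\Theta_j$ is a surjective linear map. By the implicit function theorem, the derivative of its eigenvalue when $\A$ moves in a direction $\mathcal E$ is $\langle l_j,\mathcal E(x^{(j)})^{m-1}\rangle$. Here $l_j^\top$ is a row of the inverse Jacobian multiplied by $\Theta_j$, so $l_j\neq0$. The $x^{(j)}$ are pairwise nonproportional, so the tensors $l_j\otimes x^{(j)}\otimes\cdots\otimes x^{(j)}$ are distinct. For generic $\mathcal E$ the derivatives are therefore distinct, and a small step in that direction makes all the eigenvalues distinct.
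\qed\end{proof}

\subsection{Saturating every facet in dimensions three, four and five}

In dimensions three and four a conic is enough.

\begin{lemma}\label{Lem34}
Let $n\in\{3,4\}$ and $p\geq n$. There is a proper cone in $\R^n$ with $p$ generators and $\varphi_{n-1}$ facets, all saturated by one tuple $c$.
\end{lemma}

\begin{proof}
For $n=3$, let $Q$ be the polygon with vertices $(t,t^2)$, $t=1,\ldots,p$. For $n=4$ and $p\geq5$, let $Q$ be the combinatorial prism with vertices $(t,t^2,|t|)$, $t=\pm1,\ldots,\pm(p-2)$. For $n=p=4$, let $Q$ be the tetrahedron with vertices $(t,t^2,t^3)$, $t=1,\ldots,4$. In each case $Q$ has $p$ facets and $\varphi_{n-1}$ vertices. Let $K$ be the cone of affine functions that are nonnegative on $Q$. It has $p$ generators and one facet for each vertex of $Q$.

Let $\zeta,\eta$ be the first two coordinate functions. The subspace of functions $x_0\eta-2u\zeta+z$ is defined by $n-3$ linear forms. Let $c$ consist of these forms and of a quadratic form that restricts to $u^2-x_0z-x_0^2/16$. For $x_0=1$, the zeros of $c$ are the functions $\eta-2u\zeta+u^2-1/16$, whose value at the vertex $t$ is $(u-t)^2-1/16$. This value has simple zeros at $u=t\pm1/4$, and for these $u$ the function is positive at every other vertex. So each facet is saturated, with $\Delta=2$.
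\qed\end{proof}

For $n=5$ there can be $p(p-3)/2$ facets, while the parabola of Lemma \ref{LemPoly} touches only about $p^2/4$. A curve of degree four reaches all of them. Let $p\geq5$, $\alpha:=\pi/p$, $\kappa:=\cos2\alpha\in(0,1)$ and $\mu:=\sqrt\kappa/\cos\alpha$. Define
\begin{align*}
\gamma(\theta)&:=(1,\ \cos\theta,\ \sin\theta,\ \cos2\theta,\ \sin2\theta),\\
\tilde\gamma(\theta)&:=(1,\ \mu\cos\theta,\ \mu\sin\theta,\ \kappa\cos2\theta,\ \kappa\sin2\theta),
\end{align*}
and let $K_p$ be the cone generated by $\gamma(2j\alpha)$, $j=1,\ldots,p$. It is the cone over a cyclic $4$-polytope. By Gale's evenness condition \cite{Gale63}, each facet is generated by two disjoint pairs of cyclically consecutive generators, and all such choices occur.

\begin{lemma}\label{LemBitangent}
The curve $\tilde\gamma$ lies in $K_p$ and touches every facet at exactly two points. Both lie in the relative interior of the facet, and the linear function defining the facet vanishes there to order exactly two along $\tilde\gamma$.
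\end{lemma}

\begin{proof}
For real $a,b$, let $\nu_{a,b}$ be the linear function on $\R^5$ with
$$
\nu_{a,b}(\gamma(\theta))=\left(\cos\alpha-\cos(\theta-a)\right)\left(\cos\alpha-\cos(\theta-b)\right).
$$
It vanishes at $\gamma(a\pm\alpha)$ and $\gamma(b\pm\alpha)$. The facet inequalities of $K_p$ are $\nu_{a,b}\geq0$, where $a,b$ are odd multiples of $\alpha$ with $4\alpha\leq a-b\leq2\pi-4\alpha$.

Put $\chi:=\theta-(a+b)/2$ and $e:=\cos((a-b)/2)$. Expanding the product gives
$$
\nu_{a,b}(\gamma(\theta))=e^2+\tfrac\kappa2-2e\cos\alpha\cos\chi+\tfrac12\cos2\chi .
$$
Passing from $\gamma$ to $\tilde\gamma$ multiplies the first harmonic by $\mu$ and the second by $\kappa$. Hence, for all real $a,b,\theta$,
\begin{equation}\label{Square}
\nu_{a,b}(\tilde\gamma(\theta))=S(a,b,\theta)^2,\qquad
S(a,b,\theta):=\sqrt\kappa\,\cos\Big(\theta-\frac{a+b}2\Big)-\cos\frac{a-b}2 .
\end{equation}
In particular, $\tilde\gamma$ lies in $K_p$. For a facet we have $|e|\leq\kappa<\sqrt\kappa$, so $S(a,b,\cdot)$ has exactly two zeros modulo $2\pi$, and they are simple.

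Let $\theta$ be one of these zeros. Then $\tilde\gamma(\theta)$ is a nonnegative combination of $\gamma(a\pm\alpha)$ and $\gamma(b\pm\alpha)$. Suppose that the coefficient of $\gamma(a-\alpha)$ is zero. Then $\nu_{a+2\alpha,b}$ also vanishes at $\tilde\gamma(\theta)$, so $S(\cdot,b,\theta)$ vanishes at both $a$ and $a+2\alpha$. But $S(\cdot,b,\theta)$ is a difference of two sinusoids of period $4\pi$ with different amplitudes. It is therefore a nonzero sinusoid, whose zeros are $2\pi$ apart. This is a contradiction. The other three coefficients are positive for the same reason.
\qed\end{proof}

The quartic curve is not a complete intersection, so Proposition \ref{PropCurve} does not apply to it directly. It is classical, however, that three quadrics cut it out as a set \cite{Per41}. We perturb such quadrics so that they cut out two real copies of it.

\begin{lemma}\label{Lem5}
For every $p\geq5$, there are three quadratic forms that saturate all facets of $K_p$.
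\end{lemma}

\begin{proof}
The vector $e_0=(1,0,0,0,0)$ lies in the interior of $K_p$. By Lemma \ref{LemBitangent}, for small $\varepsilon>0$ the curve $\tilde\gamma-\varepsilon e_0$ crosses each facet transversally at four points of its relative interior. This curve is the image of $\gamma$ under an invertible linear map. Substitute $t=\tan((\theta-\theta_0)/2)$, where $\theta_0+\pi$ is not the parameter of a crossing, and multiply by $(1+t^2)^2$. In suitable linear coordinates $(x_0,\ldots,x_4)$ the curve becomes $(1,t,t^2,t^3,t^4)$. For $\delta>0$, put
$$
c_1:=x_0x_2-x_1^2,\qquad c_2:=x_0x_4-2x_1x_3+x_2^2,\qquad c_3:=x_3^2-x_2x_4-\delta^2x_0^2 .
$$
Let $x_0=1$ and $x_1=t$. The equations $c_1=c_2=0$ have independent differentials and give $x_2=t^2$, $x_4=2tx_3-t^4$. On this surface, $c_3=(x_3-t^3)^2-\delta^2$. So $c$ vanishes, with independent differentials, on the two disjoint curves
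$$
(1,\ t,\ t^2,\ t^3\pm\delta,\ t^4\pm2\delta t).
$$
For small $\delta$, each of them still crosses every facet transversally at four points of its relative interior. This gives $\Delta=8$ rays in each facet.
\qed\end{proof}

We now state the main result of this section.

\begin{theorem}\label{ThSharp}
Let $n\in\{3,4,5\}$, $m\geq3$, $p\geq n$ and $q:=2\lfloor(m-1)/2\rfloor$. Then
\begin{equation}\label{Sharp}
nq^{n-1}+(n-1)q^{n-2}\varphi_{n-1}\ \leq\ \Nr(m,n,p)\ \leq\ U(m,n,p).
\end{equation}
In particular, with absolute implied constants,
\begin{align*}
\Nr(m,3,p)&=\left(1+O(1/m)\right)\left(3m^2+2mp\right),\\
\Nr(m,4,p)&=\left(1+O(1/m)\right)\left(4m^3+6m^2p\right),\\
\Nr(m,5,p)&=\left(1+O(1/m)\right)\left(5m^4+2m^3p(p-3)\right).
\end{align*}
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{PropU}. For the lower bound, apply Proposition \ref{PropCurve} to the cones of Lemmas \ref{Lem34} and \ref{Lem5}. The three estimates follow from \eqref{Utop}, since $q\geq m-2$ and $\varphi_{n-1}$ equals $p$, $2p-4$ and $p(p-3)/2$, respectively.
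\qed\end{proof}

\begin{remark}
For odd $m$, the left-hand side of \eqref{Sharp} is exactly the sum of the last two terms of \eqref{Udef}. In that case every complex eigenvalue of $(\A,\B)$, and of its restriction to any facet, is real and belongs to $\sigma_K(\A,\B)$.
\end{remark}

In higher dimensions the parabola gives a weaker constant.

\begin{corollary}\label{CorGeneral}
For $n\geq3$, $m\geq3$ and $p\geq3k+2$, it holds that
$$
\Nr(m,n,p)\geq\left(\frac{k!}{k^k}-O_n\big(m^{-1/k}\big)\right)U(m,n,p).
$$
\end{corollary}

\begin{proof}
Take the cone over the polytope of Lemma \ref{LemPoly}, with $s=\lfloor(p-2)/k\rfloor-1\geq2$. For small $\delta>0$, the forms $y_1,\ldots,y_{d-2}$ and $u^2-x_0z-\delta^2x_0^2$ saturate each $F_t$, with crossings at $u=t\pm\delta$. So Proposition \ref{PropCurve} applies with $E=(n-2k)s^k$. By \eqref{Facets}, we have $E=(k!/k^k)\varphi_{n-1}+O_n(p^{k-1})$. The claim now follows from \eqref{Utop} and the inequality $p^{k-1}\leq m^{-1/k}(m+p^k)$.
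\qed\end{proof}

\section{Conclusions}\label{SecCon}

This paper determines the largest finite spectrum of TGEiCP over proper polyhedral cones, with $\B$ strictly positive on the cone, up to a factor exponential in the dimension alone. In fixed dimension the growth in the number of generators is polynomial, and counting face by face gives the correct order in both $m$ and $p$, already for symmetric tensors. For regular pairs in dimensions three, four and five, this count is asymptotically exact as the order grows.

Two questions are left open. For $n\geq6$ we do not know whether the factor $k!/k^k$ in Corollary \ref{CorGeneral} can be replaced by one. By Proposition \ref{PropCurve}, it would be enough to saturate almost all facets of a neighborly polytope. Also, the pairs of Section \ref{SecSharp} are not symmetric, so the sharp constants for symmetric pairs, and for $\B=\mathcal I$, remain to be found.

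\end{document}
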